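# Unraveling Discounting and Backoff in Infinitely Wide Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Tangent Kernels (NTKs) suggest that wide networks extract co-occurrence features, but the learning dynamics behind this claim are nonlinear and difficult to solve. We solve them asymptotically for next-token prediction on $m$ examples. We consider infinite-width gradient flow from zero scores, with vocabulary size at most $m$, weight decay $O(1/\log m)$, and a kernel whose constant part is positive.

For one-token contexts and **every corpus**, we obtain closed forms for the co-occurrence scores, the loss and, at most times, the predicted counts, on the time scale $\log m$. For multiplicative networks of any fixed order and every corpus, weight decay of order $1/\log m$ leads to an equilibrium that subtracts an explicit discount from each n-gram count.

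Two classical estimators follow. On sparse corpora with concentrated information gains, a suitably tuned multiplicative network converges to **interpolated Kneser–Ney smoothing**. When all tokens are rare, early stopping of the one-token model gives the **Good–Turing** missing mass. For rare tokens we also reduce the dynamics of any token-symmetric architecture, including deep Transformers, to those of a hinge loss. Errors are averaged over the training contexts and vanish slowly.

## 1 Introduction

A language model has to divide probability between the continuations it has seen and those it has not. Count-based models do so by explicit rules. Good–Turing estimation reserves mass according to the number of events seen once (Good, 1953). Kneser–Ney smoothing subtracts a constant from each count and shares the remainder according to the number of *distinct* contexts in which a word occurs (Kneser and Ney, 1995). A neural model is given no such rule.

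Sun, Li and Lu (2023) used NTKs to ask which statistics a network acquires instead. They showed that label scores are driven by co-occurrence frequencies, that *ReLU* adds a shared bias term, and that a matrix-vector (MV) model responds to bigrams. Lacking a solution of the dynamics, they could predict only trends in special cases, and they left deep architectures open.

In this work, we determine what these dynamics compute in language modeling. Our contributions are:

- **One-token contexts.** For every corpus, a co-occurrence score grows at a rate proportional to its count and stops at the positive pointwise mutual information (PMI). This determines the loss and the predicted counts (Theorem 4.1).
- **Multiplicative networks.** For every corpus and fixed order, the equilibrium discounts are an explicit projection of the n-grams' information gains (Theorem 4.4).
- **Classical smoothing.** Under explicit conditions on the corpus and hyperparameters, these formulas become Good–Turing and Kneser–Ney (Corollaries 4.2 and 4.5).
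- **Depth and width.** When tokens are rare, we identify the limiting dynamics of any token-symmetric architecture (Theorem 4.7). For a one-token *ReLU* network, a width polynomial in $\log m$ and the largest token count suffices (Theorem 4.9).

All results use the setting of Section 3.

## 2 Related Work

**Smoothing and log-linear models.** Kneser and Ney (1995) proposed two backoff distributions, one counting distinct contexts and one counting singletons. Both appear below. We use the interpolated form of Chen and Goodman (1998).

The closest precursor is Chen and Rosenfeld (1999). They observed that a Gaussian prior discounts each n-gram in proportion to its fitted weight, and related this to the marginal constraints of Kneser–Ney. Our multiplicative equilibrium is such a model. Their identity leaves the weights unknown, whereas we determine them from the corpus and prove convergence. Goodman (2004) obtained absolute discounting from a different, exponential prior. D'Angelo et al. (2026) exhibit attention weights that smooth counts within a prompt.

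**Learning dynamics of language models.** Im et al. (2026) describe the early steps of Transformer training through corpus statistics. Thrampoulidis (2024) describes the infinite-time limit of linear models, and Levy and Goldberg (2014) identify PMI at the optimum of word embeddings.

Whole trajectories are known when contexts decouple. Examples include orthogonal associative memories (Cabannes et al., 2024), a single context (Zucchet et al., 2026), and bigram tables under square loss (Kunstner and Bach, 2025). Benhaim et al. (2026) give an implicit trajectory formula and scaling laws for bigram tables under cross-entropy. From uniform initialization, a decoupled model treats all unseen continuations alike. Backoff depends on the coupling between contexts, which we retain.

**Infinite-width networks.** We take the kernel limit of Jacot et al. (2018) and Yang and Littwin (2021) as our starting point. Our finite-width result is in the spirit of Ji and Telgarsky (2020).

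## 3 Analysis

**Model Description.** A corpus has $m$ examples $(x,w)$. Here $x$ is a context of $K$ tokens and $w$ is one of $V\le m$ words. Let $N(x,w)$ be the count table, with row sums $n(x)$ and column sums $N(w)$. A pair is *seen* if its count is positive.

Scores $s(x,w)$ define a softmax distribution $p(w|x)$ and *predicted counts* $P(x,w)=n(x)p(w|x)$. A dot in place of an argument denotes summation. Unmarked norms are Euclidean, and $\mathrm{KL}(P\|P')=\sum P\log(P/P')$.

**Learning Dynamics.** At infinite width, with untied output weights, gradient flow on the summed cross-entropy is

$$\dot s_t(x,w)=\sum_{x'}\Theta(x,x')\,(N-P_t)(x',w)-\lambda s_t(x,w),\qquad s_0=0. \tag{1}$$

Here $\Theta$ is the NTK and $\lambda\ge0$ is weight decay toward initialization. For $\lambda=0$, this is the multi-class equation of Sun et al. with time rescaled by $m$.

Write $\Theta(x,x')=\langle f_x,f_{x'}\rangle$ and $s(x,w)=\langle\theta_w,f_x\rangle$. For a table $Z$, put $Z^\sharp=(\sum_xZ(x,w)f_x)_w$. Then (1) is induced by

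$$\dot\theta+\lambda\theta=(N-P_\theta)^\sharp,$$

the gradient flow of the convex function $\Phi=\mathrm{KL}(N\|P_\theta)+\frac\lambda2\|\theta\|^2$. When $\lambda>0$, the subscript $\infty$ denotes its minimizer.

Put $L=\log m$. The speed of a convex gradient flow is nonincreasing, and $0\le\Phi\le\Phi(0)\le mL$ along the flow. Hence

$$\|\theta_t\|^2\le tmL,\qquad \|\dot\theta_t\|^2\le mL/t,\qquad \lambda\|\theta_t\|^2\le2mL. \tag{2}$$

**Large Corpora.** We let $m\to\infty$ with $\lambda L$ bounded. The order $K$, the kernel and two numbers $0<\varepsilon<\tau$ are fixed. Constants $C$ depend on these choices and never on the corpus. We do not assume that the corpus is random.

Our approach is to guess a trajectory, certify it, and recover the probabilities from its velocity. Two lemmas carry out the last two steps.

**Lemma 3.1.** *Let $\hat\theta_t$ be a Lipschitz path and let $\hat P_t\ge0$ have row sums $n(x)$. Put*

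$$\mathrm{gap}_t=\mathrm{KL}(\hat P_t\|P_{\hat\theta_t}),\qquad E_t=\dot{\hat\theta}_t+\lambda\hat\theta_t-(N-\hat P_t)^\sharp.$$

*Then*

$$\|\theta_t-\hat\theta_t\|\le\|\hat\theta_0\|+\Big(2\int_0^t\mathrm{gap}\Big)^{1/2}+2\int_0^t\|E\|.$$

*If $\hat\theta,\hat P$ are constant and $\lambda>0$, then $\|\theta_\infty-\hat\theta\|\le\sqrt{\mathrm{gap}/\lambda}+\|E\|/\lambda$.*

**Lemma 3.2.** *Let $y_t$ be the subgradient flow of a finite convex function, with right derivative $\dot y_t$. Put $\Delta_-=(y_t-y_{t-\eta})/\eta$ and $\Delta_+=(y_{t+\eta}-y_t)/\eta$. Then*

$$\|\dot y_t\|\le\|\Delta_-\|,\qquad \|\dot y_t-\Delta_+\|^2\le\|\Delta_-\|^2-\|\Delta_+\|^2.$$

Both are quantitative forms of classical stability arguments for convex flows (Brézis, 1973; Attouch, 1984).

## 4 Interpreting Fundamental Models

We treat the MLP, the MV model and general architectures in turn. Proofs are in Appendix A.

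**Notation.** Let $u$ range over suffixes of training contexts, including the empty suffix $\emptyset$. The parent $\pi u$ is obtained by removing the oldest token. Define $N(u,w)$, $n(u)$ and $P(u,w)$ by summing over the contexts ending in $u$. For seen pairs, let

$$\mathrm{pmi}(u,w)=\log\frac{mN(u,w)}{n(u)N(w)},\qquad H(u,w)=\max_{v\text{ suffix of }u}\mathrm{pmi}(v,w).$$

Thus $0\le H\le L$. The *information gain* is $\Lambda(u,w)=H(u,w)-H(\pi u,w)$.

A *discount* is a table $\delta$ that vanishes at $\emptyset$ and satisfies $0\le\delta\le c$, where

$$c(u,w)=N(u,w)\ \text{ if }|u|=K,\qquad c(u,w)=\sum_{\pi v=u}\delta(v,w)\ \text{ if }|u|<K.$$

Each level passes its discounted mass to the next shorter level. The associated backoff model is

$$p^\delta(w|u)=\frac{c(u,w)-\delta(u,w)+\delta(u,\cdot)\,p^\delta(w|\pi u)}{c(u,\cdot)}. \tag{3}$$

The last term is absent at $\emptyset$, and any distribution may be used when $c(u,\cdot)=0$.

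Call $u$, with $|u|<K$, *crowded* if

$$\max_{\pi v=u}n(v)\cdot\max_wN(u,w)>n(u)/L^9.$$

The corpus is *sparse* if $\sum_{u\text{ crowded}}n(u)=o(m)$. We write $p\approx p'$ if $\sum_xn(x)\|p(\cdot|x)-p'(\cdot|x)\|_1=o(m)$.

### 4.1 MLP

For $K=1$, the *ReLU* MLP of Sun et al. has kernel

$$\Theta(x,x')=\rho\,\mathbf 1[x=x']+\mu,\qquad \rho,\mu>0.$$

By symmetry, every architecture with i.i.d. embeddings has a kernel of this form on one-token contexts, possibly with a zero coefficient. The score is a word bias plus the co-occurrence term

$$a_t(x,w)=\rho\int_0^te^{-\lambda(t-r)}(N-P_r)(x,w)\,dr.$$

Let $\psi(t)=\int_0^te^{-\lambda r}dr$, so that $\psi(t)=t$ without weight decay. The *memorization time* $T(x,w)$ of a seen pair solves $\rho N\psi(T)=\mathrm{pmi}_+$. It is infinite if there is no solution. Define

$$\delta_t=N\ \text{ for }t<T,\qquad \delta_t=\lambda\,\mathrm{pmi}_+/\rho\ \text{ for }t\ge T.$$

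Both $\delta_t$ and $\mathrm{pmi}_+$ are zero on unseen pairs. Let $\beta_t$ be the number of seen pairs with $|T-t|\le L^{3/4}$.

**Theorem 4.1.** *For every corpus, (a) holds for $t\le\tau L$, and (b)–(d) hold for $\varepsilon L\le t\le\tau L$.*

*(a) The scores satisfy*
$$\big\|a_t-\min\{\rho\psi(t)N,\ \mathrm{pmi}_+\}\big\|^2\le CmL\log L.$$

*(b) The predicted counts satisfy*
$$\sum_{x,w}(N-P_t-\delta_t)^2+\sum_w\big(N(w)-P_t(\cdot,w)\big)^2\le C(\beta_t+mL^{-1/5}).$$

*(c) The loss satisfies*
$$\mathrm{KL}(N\|P_t)=\sum_{\mathrm{seen}}N\,\big(\mathrm{pmi}-\rho\psi(t)N\big)_++O\big(m\sqrt{L\log L}\big).$$

*(d) If the corpus is sparse and $\beta_t=o(m)$, then $p_t\approx p^{\delta_t}$.*

The natural scales in (a), (b) and (c) are $mL^2$, $m$ and $mL$. Since $\int\beta_t\,dt\le2mL^{3/4}$, we have $\beta_t\le mL^{-1/5}$ outside a set of times of measure $o(L)$.

At such times, (b) also locates the probability given to unseen pairs. Context $x$ reserves mass $\delta_t(x,\cdot)$ for new words, and word $w$ receives mass $\delta_t(\cdot,w)$ from contexts it never followed. By Cauchy–Schwarz, the total error in each statement is $o(m)$. Zipfian corpora are included.

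**Corollary 4.2 (Good–Turing).** *Suppose that all $n(x)$ and $N(w)$ are at most $m^{o(1)}$. Let $\lambda=0$ and $t=\sigma L/\rho$, with $\sigma\in(\frac12,1)$ fixed. Put $N_1=\mathbf 1[N=1]$. Then*

$$p_t(w|x)\approx\frac{N(x,w)-N_1(x,w)}{n(x)}+\frac{N_1(x,\cdot)}{n(x)}\cdot\frac{N_1(\cdot,w)}{N_1(\cdot,\cdot)}.$$

The reserved mass is the Good–Turing estimate, and it is shared by the singleton distribution of Kneser and Ney. The prediction stays the same while the training time nearly doubles. The singletons themselves are not yet memorized.

### 4.2 MV

We extend the MV model to order $K$. Number the context tokens $e_1,\dots,e_K$ backward from the predicted position. Put $g_k=W_kW^ee_k/\sqrt d$, with independent standard Gaussian weights, and let

$$s(x,w)=\sum_{j=0}^K\sqrt{\rho_j/d}\;o_{j,w}^\top(g_1\odot\cdots\odot g_j).$$

The empty product is the all-ones vector. The $\rho_j$ are positive constants, and the readouts $o_{j,w}$ start at zero.

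**Lemma 4.3.** *As $d\to\infty$, the NTK converges to*
$$\Theta(x,x')=\sum_{j=0}^K\rho_j\,\mathbf 1[x\text{ and }x'\text{ end in the same }j\text{ tokens}].$$

**Theorem 4.4.** *Let $\lambda\asymp1/L$. Let $\delta^*$ be the discount that minimizes*

$$\frac12\sum_{(u,w)\ \mathrm{seen},\ u\ne\emptyset}\rho_{|u|}\Big(\delta(u,w)-\frac{\lambda\Lambda(u,w)}{\rho_{|u|}}\Big)^2. \tag{4}$$

*For every corpus,*
$$\sum_{u,w}(N-P_\infty-\delta^*)(u,w)^2\le Cm\,\frac{\log L}{L}.$$
*If the corpus is sparse, then also $p_\infty\approx p^{\delta^*}$.*

Each n-gram is therefore discounted in proportion to its information gain, subject to the rule that no level passes on more than it receives.

**Corollary 4.5 (Kneser–Ney).** *Let $\lambda\asymp1/L$ and let the corpus be sparse. Suppose that $\Lambda(u,w)=(\alpha_{|u|}+o(1))L$ on all but $o(m)$ seen pairs, and that $\lambda L\alpha_j/\rho_j\to D_j$ with $0<D_1\le\dots\le D_K\le1$. Then*
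$$p_\infty\approx p^{\mathrm{KN}},$$
*where $p^{\mathrm{KN}}$ is interpolated Kneser–Ney of order $K+1$. Its discount is $D_K$ at the top level and $D_j/D_{j+1}$ at context length $1\le j<K$.*

For example, consider a running text in which each $j$-gram that occurs does so $m^{\gamma_j+o(1)}$ times, with $\gamma_0=1$. If $2\gamma_j<\gamma_{j-1}$ for $1\le j\le K$, both corpus conditions hold, with $\alpha_j=\gamma_{j-1}-2\gamma_j+\gamma_{j+1}$. Any Kneser–Ney discounts in $(0,1]$ can then be obtained by choosing the $\rho_j$.

### 4.3 CNN, SA and Deep Transformers

Now let each context consist of $K$ distinct tokens. Call $\Theta$ *token-symmetric* if it is defined over an infinite token set and is invariant under renaming tokens. This holds at any depth when embeddings are i.i.d., including for models with self-attention (SA) and normalization.

Let $\mu$ be the value of $\Theta$ on disjoint contexts. We assume $\mu>0$, which an output bias guarantees. Let $B$ be the largest number of examples that contain any one token, in the context or as the label.

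**Lemma 4.6.** *On the training contexts, $\Gamma=\Theta-\mu$ is positive semidefinite and $\|\Gamma\|_{\mathrm{op}}\le CB$.*

We may thus write $f_x=(\sqrt\mu,\xi_x)$ and $s(x,w)=b_w+a(x,w)$, where $b_w$ comes from the first coordinate. Define

$$\Psi(\theta)=\sum_xn(x)z_x-\sum_{x,w}Ns+\frac\lambda2\|\theta\|^2,\qquad z_x=\max\Big\{L+\max_wb_w,\ \max_ws(x,w)\Big\}.$$

This is a multi-class hinge loss (Crammer and Singer, 2001) with one extra class, which represents backing off. Its subgradient flow from zero satisfies

$$\dot{\hat\theta}+\lambda\hat\theta=(N-M)^\sharp-(\sqrt\mu\,Q_w,0)_w. \tag{5}$$

The multipliers $M,Q\ge0$ have the following properties:

- $M$ is supported where $\hat s(x,w)=z_x$.
- The slack $\omega_x=n(x)-M(x,\cdot)$ is nonnegative, and is positive only if $z_x=L+\max\hat b$.
- $Q$ is supported on the maximizers of $\hat b$, and $\sum Q=\sum\omega$.

**Theorem 4.7.** *Let $B\le m^{1/7}$ and $\kappa=\log(BL)/L$. Then*
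$$\|\theta_t-\hat\theta_t\|^2\le C\kappa\,mL^2$$
*for $t\le\tau L$, and also for $t=\infty$ if $\lambda\asymp1/L$.*

*Suppose in addition that $\Gamma\succeq c_0I$ for a fixed $c_0>0$. Put*
$$\mathrm{err}_t=\|P_t-M_t\|^2+\sum_w\big(P_t(\cdot,w)-M_t(\cdot,w)-Q_{t,w}\big)^2.$$
*The average of $\mathrm{err}_t$ over $[\varepsilon L,\tau L]$ is at most $C\kappa^{1/4}m$. If $\lambda\asymp1/L$, then $\mathrm{err}_\infty\le C\kappa m$.*

When $B=m^{o(1)}$, we have $\kappa\to0$. The discounts are then the support-vector coefficients $N-M$, and $Q$ is the backoff mass. They can often be written explicitly.

**Corollary 4.8.** *Assume both hypotheses of Theorem 4.7 and $\lambda\asymp1/L$. Let $S_w$ be the set of contexts that precede $w$, and let $h_w=\Gamma_{S_w,S_w}^{-1}\mathbf 1$, extended by zero. Suppose that $0\le\lambda Lh_w\le1$ and $\Gamma h_w\le1$ entrywise for every $w$. Then, at equilibrium,*
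$$(N-M)(x,w)=\lambda L\,h_w(x),\qquad Q_w=\lambda L\,\mathbf 1^\top\Gamma_{S_w,S_w}^{-1}\mathbf 1.$$

The last quadratic form is the *magnitude* of $S_w$, an effective number of distinct points (Leinster, 2013). For $k$ contexts with pairwise correlation $r$, it is proportional to $k/(1+(k-1)r)$. It takes the place of the Kneser–Ney continuation count, so the architecture determines how distinct two contexts are.

### 4.4 Finite Width

Let $K=1$ and $s^d(x,w)=o_w^\top\mathrm{ReLU}(\zeta_x)/\sqrt d$. The embeddings $\zeta_x\in\mathbb R^d$ start as independent standard Gaussians, and the readouts $o_w$ start at zero. Both layers follow gradient flow, with weight decay on the readouts. Let $P^d_t$ be the predicted counts, and let $P_t$ follow (1) with $\mu=1/(2\pi)$ and $\rho=\frac12-\mu$.

**Theorem 4.9.** *If $d\ge B^4L^6$, then with probability $1-O(1/m)$,*
$$\frac1m\int_0^{\tau L}\mathrm{KL}(P_t\|P^d_t)\,dt\le CL^{-1/2}.$$

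In particular, Corollary 4.2 holds at width $m^{o(1)}$, far below the vocabulary size, outside a set of times of vanishing measure.

### 4.5 Discussion

| Model | Training | Discount | Backoff mass of $w$ is proportional to |
|---|---|---|---|
| MLP (4.2) | early stopping | the singletons | contexts seen exactly once with $w$ |
| MV (4.5) | weight decay | constant at each level | distinct contexts of $w$ |
| General (4.8) | weight decay | $\lambda Lh_w$ | magnitude of the contexts of $w$ |

*Table 1: Statistics extracted under the assumptions of the indicated corollaries.*

These results refine three observations of Sun et al. First, frequency determines when a feature is learned, while PMI determines its final size. Second, the *ReLU* bias is useful in language modeling, because it carries the backoff distribution. If $\mu=0$, as for their $\tanh$ MLP, symmetry of (1) gives equal probability to all words unseen after $x$. Third, multiplication provides one feature per suffix, which is the hierarchy that Kneser–Ney smoothing uses.

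## 5 Conclusions

We obtained asymptotic solutions of infinite-width learning dynamics for next-token prediction. They cover every corpus for one-token trajectories and multiplicative equilibria, and corpora of rare tokens for general architectures. Under the stated sparsity and tuning conditions, the Good–Turing missing mass and both Kneser–Ney backoff distributions arise from ordinary training.

## Limitations

Our networks remain in the kernel regime, so they do not learn similarities between words. The error bounds decay only as powers of $\log m$, and we report no experiments. The guarantees cover seen and unseen continuations of training contexts, but not new contexts. For $K>1$ and arbitrary corpora, we solve only the equilibrium. We have not verified $\Gamma\succeq c_0I$ for a particular Transformer. The results are informative when PMI is large, and they do not solve the binary classification dynamics.

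## A Learning Dynamics on Large Corpora

Throughout, $m$ is sufficiently large. We use the following standard facts about the subgradient flow of a finite convex function (Brézis, 1973). Its right derivative is minus the subgradient of least norm. Its speed is nonincreasing. The function decreases at a rate equal to the squared speed.

### A.1 Comparison Lemmas

**Proof of Lemma 3.1.** Put $y=\theta-\hat\theta$ and $P'=P_{\hat\theta}$. Then $\dot y=(\hat P-P)^\sharp-\lambda y-E$. The scores of $y$ equal $\log(P/P')$ up to a constant in each row, and the rows of $\hat P-P$ sum to zero. Therefore

$$\langle(\hat P-P)^\sharp,y\rangle=\mathrm{KL}(\hat P\|P')-\mathrm{KL}(\hat P\|P)-\mathrm{KL}(P\|P')\le\mathrm{gap}.$$

With $Y=\sup_{r\le t}\|y_r\|$, integration gives $Y^2\le\|y_0\|^2+2\int\mathrm{gap}+2Y\int\|E\|$. At equilibrium we get $\lambda\|y\|^2\le\mathrm{gap}+\|E\|\|y\|$. Solving these quadratic inequalities proves both claims. ∎

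**Proof of Lemma 3.2.** Call the function $\Psi$. For almost every $r<t$, convexity gives

$$\frac{d}{dr}\tfrac12\|y_r-y_t\|^2\le\Psi(y_t)-\Psi(y_r)\le-(t-r)\|\dot y_t\|^2.$$

Integrating over $[t-\eta,t]$ proves the first claim. Convexity also gives

$$\langle\dot y_t,\Delta_+\rangle\ge\frac{\Psi(y_t)-\Psi(y_{t+\eta})}\eta=\frac1\eta\int_t^{t+\eta}\|\dot y\|^2\ge\|\Delta_+\|^2.$$

Expanding $\|\dot y_t-\Delta_+\|^2$ proves the second. ∎

### A.2 A Certificate for Every Corpus

**Proof of Lemma 4.3.** At zero readout, only the readout gradients contribute. Given $W^e$, the coordinates of the products are i.i.d., and $\langle W^ee,W^ee'\rangle/d\to\mathbf 1[e=e']$. Since the $W_k$ are independent, the $j$-th term converges in probability to $\rho_j\prod_{k\le j}\mathbf 1[e_k=e_k']$. ∎

For this kernel we use coordinates $\theta(u,w)$, with

$$s(x,w)=\sum_{u\text{ suffix of }x}\sqrt{\rho_{|u|}}\,\theta(u,w),\qquad Z^\sharp(u,w)=\sqrt{\rho_{|u|}}\,Z(u,w).$$

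The MLP is the case $K=1$, $\rho_0=\mu$, $\rho_1=\rho$. In Sections A.2–A.5, norms of tables run over all $(u,w)$.

Let $R\ge0$ be supported on seen pairs with $u\ne\emptyset$. Put $F(u,w)=\sum_{v\text{ suffix of }u}\rho_{|v|}R(v,w)$ and

$$\hat\theta(u,w)=\sqrt{\rho_{|u|}}\,R(u,w)\quad(u\neq\emptyset),\qquad \hat\theta(\emptyset,w)=\frac{\log(1+VN(w)/m)}{\sqrt{\rho_0}}. \tag{6}$$

The part of $\hat\theta$ at $\emptyset$ has squared norm at most $V/\rho_0$, since $\log^2(1+y)\le y$.

Let $\mathcal D$ be the set of seen pairs $(v,w)$, $v\ne\emptyset$, such that

$$F(\pi v,w)=H(\pi v,w)\quad\text{and}\quad n(v)N(\pi v,w)>n(\pi v)/L^6.$$

**Lemma A.1.** *Let $\delta$ be a discount. Suppose that $F\le H$ on seen pairs, with equality wherever $\delta<c$. Then, on $\mathcal D$,*

$$\rho_{|v|}R\le\Lambda\le\log N+6\log L. \tag{7}$$

*Moreover, some $\hat P\ge0$ with row sums $n(x)$ satisfies*

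$$\mathrm{KL}(\hat P\|P_{\hat\theta})\le Cm\log L+L\|\delta\mathbf 1_{\mathcal D}\|_1,\qquad \|N-\hat P-\delta\|\le C\frac{\sqrt m}L+C\|\delta\mathbf 1_{\mathcal D}\|.$$

**Proof.** On $\mathcal D$, we have $\rho_{|v|}R=F(v,w)-F(\pi v,w)\le\Lambda$. Also $\Lambda\le(\mathrm{pmi}(v,w)-\mathrm{pmi}(\pi v,w))_+$. The definition of $\mathcal D$ now gives (7).

*Construction.* Draw a uniformly random example $(X,W)$. Starting from $X$, move from $u$ to $\pi u$ with probability $\delta(u,W)/c(u,W)$, and otherwise stop. By downward induction, the probability that $W=w$ and the walk leaves $u$ is $\delta(u,w)/m$.

Let $U$ be the stopping node. Then $F(U,W)=H(U,W)$ almost surely. If $U\ne X$, let $U'$ be the node visited just before $U$. Define a label

$$Y=\big(U,\lfloor\log_2n(U')\rfloor,\lfloor\log_2N(U,W)\rfloor\big)\quad\text{if }U\ne X\text{ and }(U',W)\notin\mathcal D,$$

and $Y=X$ otherwise. Let $\bar U$ be the node recorded in $Y$.

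Draw $\tilde X$ from the law of $X$ given $Y$, conditionally independently of everything else. Let $\hat P$ be $m$ times the law of $(\tilde X,W)$. Its row sums are $n(x)$, and $U$ is always a suffix of $\tilde X$.

*Divergence.* Put $q_w=\frac12(N(w)/m+1/V)$ and $Z_x=\sum_wq_we^{F(x,w)}\ge1$. Then $P_{\hat\theta}=n(x)q_we^F/Z_x$. Since $q_w\ge N(w)/(2m)$,

$$\frac1m\mathrm{KL}(\hat P\|P_{\hat\theta})\le I(\tilde X;W)+\log2-\mathbb EF(\tilde X,W)+\mathbb E\log Z_X,$$

where $I$ is mutual information.

We first bound the last term. The assumption $F\le H$ gives $e^{F(x,w)}\le1+\sum_ue^{\mathrm{pmi}(u,w)}$, summed over the nonempty suffixes of $x$ seen with $w$. Hence $\mathbb EZ_X\le K+1$, and

$$0\le\mathbb E\log Z_X\le\log(K+1). \tag{8}$$

Next, $\Pr(y,w)\le N(\bar u,w)/m$ for each label $y$ with node $\bar u$. Data processing and Jensen's inequality give

$$I(\tilde X;W)\le I(Y;W)\le\mathbb E\,\mathrm{pmi}(\bar U,W)+\log\sum_y\frac{n(\bar u)}m.$$

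Each node has $O(L^2)$ labels, so the last term is $O(\log L)$.

Finally, $\mathrm{pmi}(\bar U,W)\le H(U,W)=F(U,W)\le F(\tilde X,W)$ unless $(U',W)\in\mathcal D$. That event has probability at most $\|\delta\mathbf 1_{\mathcal D}\|_1/m$, and on it $\mathrm{pmi}-F\le L$. This proves the divergence bound.

*Residual.* Since $X$ and $\tilde X$ share the suffix $U$,

$$(\hat P-N+\delta)(v,w)=m\Pr[\tilde X\text{ ends in }v,\ W=w,\ |U|<|v|].$$

Fix $|U|=j$. It suffices to bound this contribution at level $j+1$, because deeper levels only split nonnegative entries. The part with $(U',W)\in\mathcal D$ is entrywise at most $\delta\mathbf 1_{\mathcal D}$.

A label $(u,i,i')$ contributes a nonnegative rank-one matrix, with row sums below $2^{i+1}$ and column sums below $2^{i'+1}$. Its squared norm is at most the product of these bounds, and hence at most $4n(u)/L^6$. For fixed $(i,i')$, different nodes $u$ give disjoint supports, so their sum has norm at most $2\sqrt m/L^3$. Summing over the $O(L^2)$ pairs $(i,i')$ completes the proof. ∎

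Since $\log N\le N$ and $\log^2N\le N$ for $N\ge1$, (7) implies

$$\|\Lambda\mathbf 1_{\mathcal D}\|_1\le Cm\log L,\qquad \|\Lambda\mathbf 1_{\mathcal D}\|\le C\sqrt m\log L. \tag{9}$$

### A.3 MLP Model

**Proof of Theorem 4.1(a).** Here $H=\Lambda=\mathrm{pmi}_+$. Take $R_t=\min\{N\psi(t),H/\rho\}$ in (6), so that $\dot R+\lambda R=\delta_t$. After time $T$, we have $\delta_t=\lambda\psi(T)N\le N$ and $F=H$. Thus Lemma A.1 applies at every time, with a set $\mathcal D$ that does not depend on time.

By (9), $\int_0^{\tau L}\|\delta_t\mathbf 1_{\mathcal D}\|_1dt\le Cm\log L$. On $\mathcal D$, (7) gives $\psi(T)\le C\log L$. Since $\lambda=O(1/L)$, it follows that $T\le2\psi(T)\le C\log L$ and $N^2T\le CNL$. Cauchy–Schwarz on $[0,C\log L]$ yields

$$\int_0^{\tau L}\|\delta_t\mathbf 1_{\mathcal D}\|\,dt\le\Big(C\log L\sum_{\mathcal D}N^2T\Big)^{1/2}+C\sqrt m\log L\le C\sqrt{mL\log L}.$$

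We also have $\|\hat\theta_0\|\le C\sqrt m$ and $\|E_t\|\le C\|N-\hat P_t-\delta_t\|+C\lambda\sqrt m$. Lemma 3.1 now gives

$$\|\theta_t-\hat\theta_t\|^2\le CmL\log L. \tag{10}$$

This contains (a), because $a_t=\sqrt\rho\,\theta_t$ at level one. ∎

**Proof of (b).** Take $\eta=L^{3/4}$, and use (10) with $2\tau$ in place of $\tau$. Let $\Delta_\pm$ and $\hat\Delta_\pm$ be the difference quotients of $\theta$ and $\hat\theta$.

Coordinates of $\hat\theta$ with $T<t-\eta$ are constant on $[t-\eta,t+\eta]$. Every other seen pair has $\rho N\psi(t-\eta)\le L$, and hence $N\le C$. If $T>t+\eta$, the derivative $\sqrt\rho Ne^{-\lambda r}$ varies by $O(\eta/L)$ on this interval. Therefore $\|\hat\Delta_\pm\|\le C\sqrt m$, and

$$\|\hat\Delta_+-\dot{\hat\theta}_t\|^2+\big|\|\hat\Delta_-\|^2-\|\hat\Delta_+\|^2\big|\le C(\beta_t+m\eta/L).$$

By (10), $\|\Delta_\pm-\hat\Delta_\pm\|\le C\sqrt m\,L^{-1/5}$. Applying Lemma 3.2 to $\theta$ gives

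$$\|\dot\theta_t-\dot{\hat\theta}_t\|^2\le C(\beta_t+mL^{-1/5}).$$

Now $\dot\theta+\lambda\theta=(N-P)^\sharp$. The vector $\dot{\hat\theta}+\lambda\hat\theta$ equals $\sqrt\rho\,\delta_t$ at level one and has norm $O(\lambda\sqrt m)$ at level zero. Together with (10), this proves (b). ∎

**Proof of (c).** By (8), $\mathrm{KL}(N\|P_{\hat\theta})=\sum N(\mathrm{pmi}-F)+O(m)$. Pairs with negative PMI contribute at most $\sum Ne^{-\mathrm{pmi}}\le m$ in absolute value. Thus $\mathrm{KL}(N\|P_{\hat\theta})$ equals the claimed main term up to $O(m)$.

Put $y=\theta-\hat\theta$. We have

$$-\mathrm{gap}-\|(N-\hat P)^\sharp\|\|y\|\le\mathrm{KL}(N\|P_\theta)-\mathrm{KL}(N\|P_{\hat\theta})\le\|(N-P_\theta)^\sharp\|\|y\|.$$

The upper bound is convexity. The lower bound holds because the difference equals $\mathrm{KL}(\hat P\|P_\theta)-\mathrm{gap}-\langle(N-\hat P)^\sharp,y\rangle$.

For $t\ge\varepsilon L$, we have $\delta_t\le C$, and every pair in $\mathcal D$ has $T\le t$. By (2), (9) and Lemma A.1, $\mathrm{gap}\le Cm\log L$ and both residual norms are $O(\sqrt m)$. Now apply (10). ∎

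### A.4 MV Model

**Proof of the bound in Theorem 4.4.** We may drop the constraint $\delta\ge0$ in (4). Indeed, replacing $\delta$ by its positive part preserves the constraints $\delta\le c$ and does not increase the objective.

Let $\nu\ge0$ be the multipliers of the linear constraints $\delta\le c$, and put $\nu(\emptyset,w)=0$. Stationarity reads

$$\rho_{|u|}\delta^*(u,w)-\lambda\Lambda(u,w)+\nu(u,w)-\nu(\pi u,w)=0.$$

Take $R=\delta^*/\lambda$ and sum over the nonempty suffixes of $u$. This gives $\lambda(H-F)=\nu$. By complementary slackness, the hypotheses of Lemma A.1 hold.

By (7) and (9), we obtain $\mathrm{gap}\le Cm\log L$ and $\|E\|\le C\sqrt m\log L/L$. Lemma 3.1 gives $\|\theta_\infty-\hat\theta\|^2\le CmL\log L$. Multiply by $\lambda^2$ and use $\lambda\theta_\infty=(N-P_\infty)^\sharp$. ∎

### A.5 From Counts to Distributions

**Lemma A.2.** *For the kernel of Lemma 4.3, let $P=P_t$ with $\varepsilon L\le t\le\tau L$, or $P=P_\infty$ with $\lambda\asymp1/L$. If the corpus is sparse and a discount $\delta$ satisfies $\|N-P-\delta\|^2=o(m)$, then $p\approx p^\delta$.*

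**Proof.** By (2), $\|\theta\|^2\le CmL^2$ and $\|N-P\|^2\le Cm$. Fix a level $j<K$. For each $u$ of length $j$, consider the matrix

$$G_u(v,w)=P(v,w)\,\mathbf 1[N(v,w)=0],\qquad \pi v=u.$$

*Step 1: these matrices are nearly of rank one.* If $(v,w)$ is unseen, the weights at $v$ and its descendants are driven only by $-P$. A descendant has no more predicted mass than $v$. These weights therefore contribute between $-C|\theta(v,w)|$ and $0$ to any score. The remaining weights depend only on $(u,w)$. On unseen pairs we can thus write

$$G_u(v,w)=r_v\ell_we^{-J(v,w)},\qquad 0\le J\le C|\theta(v,w)|,$$

with positive factors $r_v,\ell_w$.

Let $\mathcal B_u$ contain the entries that are seen or have $J>1/L$. Then $\sum_u|\mathcal B_u|\le CmL^4$. Discard the crowded nodes and those with $|\mathcal B_u|>L^5n(u)$. Their total mass is $o(m)$, so we may approximate their matrices by zero.

For a remaining node, put $B_1=\max_vn(v)$, $B_2=\max_wN(u,w)$ and $k_i=\lceil n(u)/(LB_i)\rceil$. There are at least $k_1$ rows and $k_2$ columns, and $k_1k_2\ge L^7n(u)$. Select the $k_1$ rows with largest $r_v$ and the $k_2$ columns with largest $\ell_w$. Let $r_*,\ell_*$ be the smallest selected factors.

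At least half of the selected block lies outside $\mathcal B_u$, and each such entry is at least $r_*\ell_*/e$. Since $G_u$ has mass at most $n(u)$, we get $r_*\ell_*\le2eL^{-7}$.

Delete the selected rows and columns. The rows have mass at most $2n(u)/L$. The columns have mass at most $2n(u)/L+\sum|P-N|(u,w)$, summed over the selected $w$. At most $2m/L$ columns are selected in total, so Cauchy–Schwarz bounds the total deleted mass by $o(m)$.

On the remaining entries, $r_v\ell_w\le2eL^{-7}$. Within $\mathcal B_u$, both $G_u$ and $r\ell^\top$ therefore have mass $O(n(u)/L^2)$. Outside $\mathcal B_u$, their ratio is $1+O(1/L)$. Hence the matrices $G_u$ are within total $\ell_1$ distance $o(m)$ of nonnegative matrices of rank at most one.

*Step 2: identifying the factors.* Two such matrices, with margins $(\mathbf r,\mathbf c)$ and $(\mathbf r',\mathbf c')$, differ in $\ell_1$ by at most $\|\mathbf r-\mathbf r'\|_1+2\|\mathbf c-\mathbf c'\|_1$. This follows by writing each as $\mathbf r\mathbf c^\top/\sum\mathbf c$.

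Let $\simeq$ denote total $\ell_1$ error $o(m)$ over a level. By Cauchy–Schwarz, $P\simeq N-\delta$ on the seen pairs of each level, and on all of level zero. We prove by induction on $|u|$ that

$$P(u,w)\simeq N(u,w)-\delta(u,w)+\delta(u,\cdot)\,p^\delta(w|\pi u).$$

Level zero is already covered. The row sums of $G_u$ are $\simeq\delta(v,\cdot)$. Its column sums are

$$\simeq P(u,w)-N(u,w)+c(u,w)\simeq c(u,\cdot)\,p^\delta(w|u),$$

by the induction hypothesis and (3). Therefore $G_u(v,w)\simeq\delta(v,\cdot)\,p^\delta(w|u)$, which proves the claim at the next level. At level $K$, the right side of the claim is $n(x)p^\delta(w|x)$. ∎

This proves Theorem 4.1(d) and the last claim of Theorem 4.4.

**Proof of Corollary 4.2.** The corpus is sparse, and $\mathrm{pmi}=(1+o(1))L$ uniformly on seen pairs. Hence $T=(1+o(1))L/(\rho N)$. For large $m$, this gives $\beta_t=0$ and $\delta_t=N_1$. Apply Theorem 4.1(d). ∎

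**Proof of Corollary 4.5.** Let $\delta^{\mathrm{KN}}$ equal $D_j$ on the seen pairs of level $j$. The ordering of the $D_j$ makes it a discount. Its squared distance from $\lambda\Lambda/\rho$ is $o(m)$, because both tables are bounded. Projection onto a convex set is nonexpansive, so $\|\delta^*-\delta^{\mathrm{KN}}\|^2=o(m)$. Lemma A.2 therefore applies to $\delta^{\mathrm{KN}}$.

For $|u|=j<K$, we have $c(u,w)=D_{j+1}\,\#\{v:\pi v=u,\ N(v,w)>0\}$. Dividing the numerator and denominator of (3) by $D_{j+1}$ gives the interpolated Kneser–Ney recursion. ∎

### A.6 General Architectures

**Proof of Lemma 4.6.** Average the features of $k$ disjoint contexts made of fresh tokens, and call the result $\bar f$. Then $\langle f_x,\bar f\rangle=\mu$ and $\|\bar f\|^2\to\mu$ as $k\to\infty$. So $\Gamma$ is a limit of the Gram matrices of the vectors $f_x-\bar f$. Its entries are bounded, and each row has at most $KB$ nonzero entries. ∎

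**Proof of Theorem 4.7.** Since $\Psi\ge0$ and $\Psi(0)=mL$, the bounds (2) also hold for $\hat\theta$. At zero, $M=0$ and $Q_w=N(w)$ define a subgradient of norm at most $CB\sqrt m$. This bounds the speed at all times. The first coordinate of (5), together with $M\ge0$, then gives $\|Q\|\le CB\sqrt m$. The same bound holds at equilibrium.

Put $A=\sum Q\le m$. Let $g(x,w)=\omega_xQ_w/A$, with $g=0$ if $A=0$, and let $\hat P=M+g$. The defect is $E=(0,\sum_xg(x,w)\xi_x)_w$, so

$$\|E\|^2\le CB\,\max\omega\cdot\max Q\le CB^3\sqrt m\le Cm/L^2.$$

The gap equals $\sum\hat P\log(\hat P/n)-\sum\hat P\hat s+\sum_xn(x)\log\sum_we^{\hat s}$. We bound its three terms.

1. Since $M\le n$ and $\omega\le n$, Jensen's inequality bounds the first term by
$$m\log2+\sum_wQ_w\log\frac{Q_w}A\le m\log2+A\log\frac{\|Q\|^2}{A^2}\le-AL+Cm\log(BL).$$

2. The support conditions on $M,\omega,Q$ give
$$\sum\hat P\hat s=\sum_xn(x)z_x-AL+\langle E,\hat\theta\rangle,\qquad |\langle E,\hat\theta\rangle|\le Cm.$$

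3. Words with $\hat a(x,w)\le1$ contribute at most $Ve^{\max\hat b+1}\le e^{z_x+1}$ to $\sum_we^{\hat s}$. There are at most $\sum_w\hat a(x,w)^2$ other words, and each contributes at most $e^{z_x}$. Also $\sum_{x,w}n(x)\hat a^2\le CB^2mL^2$. By Jensen's inequality, the third term is at most $\sum_xn(x)z_x+Cm\log(BL)$.

Thus $\mathrm{gap}\le Cm\log(BL)$, and Lemma 3.1 proves the first claim.

If $\Gamma\succeq c_0I$, subtracting (5) from the true dynamics gives

$$\mathrm{err}_t\le C\|\dot\theta_t-\dot{\hat\theta}_t\|^2+C\lambda^2\|\theta_t-\hat\theta_t\|^2.$$

This proves the claim at equilibrium.

For finite times, take $\eta=\varepsilon\kappa^{1/4}L/2$ and use the first claim up to time $2\tau L$. The difference quotients of both flows have norm $O(\sqrt m)$, and they differ by $O(\kappa^{1/4}\sqrt m)$. Monotonicity of the speed and Lemma 3.2 give $\|\hat\Delta_-\|\le\|\dot{\hat\theta}_{t-\eta}\|$ and $\|\hat\Delta_+\|\ge\|\dot{\hat\theta}_{t+\eta}\|$. Applying that lemma to both flows yields

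$$\|\dot\theta_t-\dot{\hat\theta}_t\|^2\le C\big(\|\dot{\hat\theta}_{t-\eta}\|^2-\|\dot{\hat\theta}_{t+\eta}\|^2\big)+C\kappa^{1/4}m.$$

The integral of the bracket over $[\varepsilon L,\tau L]$ telescopes and is $O(\eta m)$. ∎

**Proof of Corollary 4.8.** Take $\hat\theta_w=(0,L\sum_xh_w(x)\xi_x)$. Then $\hat b=0$, and $\hat s=L\Gamma h\le L$ with equality on seen pairs. Hence $z_x=L$. The stated $M$ and $Q$ are valid multipliers and satisfy (5) with zero velocity. So $\hat\theta$ is the unique minimizer of $\Psi$. The multipliers are unique because $\Gamma$ is invertible and $\mu>0$. ∎

### A.7 Finite Width

**Proof of Theorem 4.9.** Put $f_x(t)=\mathrm{ReLU}(\zeta_x(t))/\sqrt d$. Any choice of $\mathrm{ReLU}'(0)\in[0,1]$ is allowed. By Bernstein's inequality and a union bound, with probability $1-O(1/m)$ every $\langle f_x(0),f_{x'}(0)\rangle$ is within $\chi=C\sqrt{L/d}$ of $\Theta(x,x')$.

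The flow preserves $\sum_wo_w=0$. By Jensen's inequality, each partition function is then at least $V$, which gives $-P^ds^d\le n(x)/V$. As long as every $\|f_x(t)\|\le1$, the bound $m/V\le B$ implies

$$\frac d{dt}\tfrac12\|o_w\|^2\le\sum_x(N-P^d)s^d\le B(\|o_w\|+1).$$

Hence $\|o_w\|\le1+2Bt\le CBL$. Since $\|\dot f_x\|\le2B\max_w\|o_w\|/d$, the features move by at most $CB^2L^2/d\le\chi$. In particular, their norms stay below one up to time $\tau L$.

The same argument gives $\|\theta_w\|\le CBL$ at infinite width. Put $R_t=\int_0^te^{-\lambda(t-r)}(N-P_r)\,dr$, so that $s=\Theta R$. The bias coordinate of $\theta_w$ is $\sqrt\mu\,R(\cdot,w)$. Therefore

$$\sum_x|R(x,w)|\le2tN(w)+|R(\cdot,w)|\le CBL.$$

Let $y_w=o_w-\sum_xR(x,w)f_x(0)$. Then $\|y_w\|\le CBL$ and $\langle y_w,f_x(t)\rangle=(s^d-s)(x,w)+O(\chi BL)$. Moreover,

$$\dot y_w=\sum_x(P-P^d)f_x(t)+\sum_x(N-P)\big(f_x(t)-f_x(0)\big)-\lambda y_w.$$

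Since $\sum(P-P^d)(s^d-s)=-\mathrm{KL}(P\|P^d)-\mathrm{KL}(P^d\|P)$, it follows that

$$\frac d{dt}\tfrac12\|y\|^2\le-\mathrm{KL}(P\|P^d)+Cm\chi BL.$$

Integrating from $y=0$ bounds $\int_0^{\tau L}\mathrm{KL}(P\|P^d)\,dt$ by $Cm\chi BL^2\le CmL^{-1/2}$. ∎
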